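# Exploration along a Single Trajectory by Maximizing Rényi Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free exploration is often carried out by one stationary policy that maximizes an entropy of its state-action distribution. Zhang et al. (2021) argue for Rényi entropy through a coupon collector's formula, which treats transitions as independent draws. An agent, however, produces a trajectory, and entropy contains no term for how quickly that trajectory moves. We determine how long the exploration really takes in the worst case.

In any environment with $S$ states, $n$ state-action pairs and diameter $D$, the maximizer of a fixed order $\alpha<1$ covers all pairs in $O(nD^{1/(1-\alpha)}\log n)$ expected steps. This is tight even for deterministic dynamics, where Shannon entropy can take exponentially long. The limit $\alpha\to0$ has the optimal worst-case order among all stationary policies. It also makes the round trip between every two states within a factor $n/2$ of the fastest strategy for those two states. A spanning-tree objective improves this factor to $S-1$, and both factors are exact.

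## 1 Introduction

Reward-free reinforcement learning (RL) asks an agent to gather data before it knows the task (Jin et al. 2020). Zhang et al. (2021) do this with a single policy that maximizes the Rényi entropy of its state-action distribution $d$. They motivate the objective by

$$
G(d)=\int_0^\infty\Big(1-\prod_{i=1}^n(1-e^{-d_it})\Big)\,dt,
$$

the expected number of independent draws from $d$ needed to see all $n$ pairs. Consecutive transitions are not independent, and a policy with a perfectly uniform $d$ may stay in one region for a long time. This raises a question: *how long does the entropy-maximizing policy take to explore when we actually run it?*

Earlier work treats the distribution and the speed separately. Hazan et al. (2019) and Gu, Mitra and Javidi (2026) optimize concave functions of the distribution. The log-barrier, which is the limit $\alpha\to0$, is known to give good coverage from independent episodes (Li et al. 2024; Ridel and Cohen 2026), as is the related objective of Amortila, Foster and Krishnamurthy (2024). Without resets, Tarbouriech and Lazaric (2019) and Mutti and Restelli (2020) pursue fast mixing as an additional goal. Guarantees for a fixed behavior policy take its cover, hitting or mixing time as a given parameter (Li et al. 2020; Lee, Ryu and Aggarwal 2026). The closest existence result we know is Lemma A.4 of Boone (2025), which gives a stationary policy with mass at least $1/(nD)$ on every pair. It too concerns the distribution alone. Reset-free algorithms for unknown dynamics (Tarbouriech et al. 2021; Wang 2026) change their policy as they learn.

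Bounds of the kind we want are classical for special graphs. On an undirected graph with $n$ arcs, simple random walk commutes between two vertices in at most $n$ times their distance (Aleliunas et al. 1979). This extends to Eulerian digraphs (Boczkowski, Peres and Sousi 2018). A reweighted walk has hitting times $O(S^2)$ on every undirected graph with $S$ vertices (Ikeda, Kubo and Yamashita 2009). On general digraphs, simple random walk can be exponentially slow. We show that the right objective restores such bounds for arbitrary directed, stochastic dynamics. To our knowledge the following results are new.

- (Section 3) The worst-case cover time of the Rényi maximizer is $\Theta(nD^{1/(1-\alpha)}\log n)$, with no assumption on mixing. No stationary policy improves on the order attained at $\alpha=0$.
- (Section 4) Every communicating environment has one stationary policy whose commute times are all within a factor $S-1$ of optimal, and this is best possible. We also find the optimal leading constant of the cover time for many actions, and give a planning guarantee from one trajectory.

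## 2 Preliminary

We consider a controlled Markov process (CMP) with $S\ge2$ states, $A\ge2$ actions and $n=SA$ pairs. A pair $i=(s_i,a_i)$ has next-state law $P_i$. Let $D(u,v)$ be the least expected time in which any strategy reaches $v$ from $u$. We assume that the CMP is communicating, so that the diameter $D=\max_{u\ne v}D(u,v)$ is finite. The optimal round trip takes

$$C^*(u,v)=D(u,v)+D(v,u).$$

For a stationary policy $\pi$, the commute time $C^\pi(u,v)$ is the expected time to go from $u$ to $v$ and back. The cover time $t_{\rm cov}(\pi)$ is the expected number of steps until every pair has been used, from the worst initial state.

The stationary state-action distributions form the polytope

$$
\mathcal X=\Big\{x\in\Delta^n:\ \sum_a x(s,a)=\sum_i x_iP_i(s)\ \text{ for all }s\Big\}.
$$

A positive $d\in\mathcal X$ defines the policy $\pi(a|s)=d(s,a)/d(s)$, where $d(s)=\sum_a d(s,a)$. Its chain is irreducible and has stationary distribution $d$.

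For $0<\alpha\le1$, let $d_\alpha$ maximize $H_\alpha(x)=\frac1{1-\alpha}\ln\sum_i x_i^\alpha$ over $\mathcal X$, where $H_1$ is Shannon entropy. For $\alpha<1$ this is the same as maximizing $\sum_i(x_i^\alpha-1)/\alpha$, so we let $d_0$ maximize the limit $\sum_i\ln x_i$. Each maximizer is unique by strict concavity. It is positive because the summands have infinite slope at zero and $\mathcal X$ contains a positive point. We write $\pi_\alpha$ for its policy and put

$$\kappa=\frac1{1-\alpha}.$$

This is the setting $\gamma=1$ of the five-state example of Zhang et al. Their discounted objective is a special case. The distribution $d^\pi_\mu$ is stationary for the kernel $\gamma P+(1-\gamma)\mu$, and their randomly terminated rollouts, placed end to end, form one trajectory of that kernel. In that case $D$ is the diameter of that kernel on the reachable states.

## 3 The cover time of the exploratory policy

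**Why is the distribution not enough?** Take a path of $S$ states with actions left, right and stay. Every $d_\alpha$ is uniform, so $G\approx n\ln n$. Yet the agent needs $n(S-1)/2$ steps on average just to cross the path.

Entropy over states alone can do much worse. In a four-state CMP of diameter 3, its maximizer never crosses the middle edge. Appendix A gives both examples.

**What controls the speed?** For a policy with positive distribution $d$, define

$$
K(\pi)=\max_{x\in\mathcal X}\sum_i\frac{x_i}{d_i}.
$$

This is the criterion of optimal design (Kiefer and Wolfowitz 1960), and also the best average reward attainable when the reward is $1/d$. Although it involves only stationary distributions, it bounds every commute time.

**Theorem 3.1.** *Let $\pi$ have a positive distribution $d$. Put $K=K(\pi)$ and $\tau=K(2D+1)$.*

*(a) For all $u\ne v$, $\;C^\pi(u,v)\le\frac K2\,C^*(u,v)$.*

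*(b) $t_{\rm cov}(\pi)\le\tau(1+\ln n)$.*

*(c) From any initial state, with probability at least $1-2ne^{-T/(4\tau)}$, the first $T$ steps use every pair $i$ at least $Td_i/4$ times.*

Since $K\le1/\min_i d_i\le G(d)$, the coupon collector's formula underestimates the cover time of any such policy by at most a factor $(2D+1)(1+\ln n)$. The path shows that this is sharp up to logarithms.

**The guarantee for Rényi entropy.** Maximizing Rényi entropy makes $K$ small.

**Theorem 3.2.** *For $0\le\alpha<1$, we have $K(\pi_\alpha)\le n(D+1)^{\kappa-1}$. Hence*

$$
t_{\rm cov}(\pi_\alpha)\le 2n(D+1)^{\kappa}(1+\ln n),
$$

*and, for all $u\ne v$,*

$$
C^{\pi_0}(u,v)\le\frac n2\,C^*(u,v).
$$

*The factor $n/2$ is attained for every $S$ and $A$.*

Both theorems are proved in Appendix B. Exact maximization is not needed. Suppose a policy earns at least a fraction $1/c$ of the best average reward for its own intrinsic reward $d^{\alpha-1}$, the reward used by Zhang et al. Then the bounds hold with an extra factor $c^\kappa$.

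**Does the order matter?** It does, already in the deterministic setting for which $G$ was introduced.

**Theorem 3.3.** *For all integers $1\le k\le L$ and every even $A$, there is a deterministic CMP with $S=\Theta(2^kL)$ and $3L\le D\le8L$ in which:*

*(a) every stationary policy has $t_{\rm cov}\ge nD\ln n/144$;*

*(b) $t_{\rm cov}(\pi_\alpha)\ge c_\alpha\,nD^\kappa\ln n$ for $0\le\alpha<1$, where $c_\alpha=\frac1{36}\big(\frac{1-2^{\alpha-1}}{32}\big)^\kappa$;*

*(c) $t_{\rm cov}(\pi_1)\ge2^{kL/4-2}$.*

The proof is in Appendix C. These CMPs span the range $\log S\lesssim D\lesssim S$, in which the worst cases are as follows.

| Policy | Worst-case cover time |
|---|---|
| Best stationary policy | $\Theta(nD\log n)$ |
| Rényi, $\alpha=0$ | $\Theta(nD\log n)$ |
| Rényi, $\alpha=1/2$ (the main choice of Zhang et al.) | $\Theta(nD^2\log n)$ |
| Rényi, fixed $\alpha<1$ | $\Theta(nD^{1/(1-\alpha)}\log n)$ |
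| Shannon | $2^{\Omega(D)}$ |

## 4 Method

**Exploration phase.** The factor $n/2$ pays for trying every action, including those that are useless for travel. To remove this cost, associate with $x\in\mathcal X$ the quadratic form

$$
\mathcal E_x(f)=\frac12\sum_{i,s'}x_iP_i(s')\big(f(s')-f(s_i)\big)^2 .
$$

Let $\Lambda(x)$ be its $(S-1)\times(S-1)$ matrix on the functions that vanish at one fixed state. By the matrix-tree theorem, $\det\Lambda(x)$ is the weighted number of spanning trees of the transition graph with directions ignored. Since $\Lambda$ is linear in $x$, maximizing $\ln\det\Lambda(x)$ over $\mathcal X$ is a concave program.

**Theorem 4.1.**

*(a) The policy of any maximizer of $\ln\det\Lambda$ satisfies*

$$C^\pi(u,v)\le(S-1)\,C^*(u,v)\quad\text{for all }u\ne v.$$

*For every $S$ and $A$, there is a CMP in which no stationary policy achieves a smaller factor.*

*(b) The policy that maximizes $\sum_i\ln x_i+\sqrt{2A}\,\ln\det\Lambda(x)$ satisfies*

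$$t_{\rm cov}(\pi)\le\big(1+\sqrt{2/A}\big)^2\,n(D+1)(1+\ln n).$$

*This is $(1+o(1))\,nD\ln n$ as $A,D\to\infty$, and no choice of stationary policies achieves a smaller leading constant on all CMPs.*

The proof is in Appendix D. In particular, every strongly connected digraph carries a Markov chain whose hitting times are all at most $2(S-1)D\le2(S-1)^2$.

**Planning phase.** Run a stationary policy for $T$ steps and form the empirical kernel $\hat P$. Given a horizon $H$ and rewards $r_h(s,a)\in[0,1]$, return a deterministic optimal policy for $\hat P$.

**Theorem 4.2.** *Let the exploratory policy have coefficient $K$, and put $\iota=\ln(4nST/p)$. With probability at least $1-p$, simultaneously for all horizons, initial states and rewards, the returned policy is suboptimal by at most*

$$20H\sqrt{SK(H+D)\,\iota/T}.$$

The proof is in Appendix E. For $\pi_0$, one trajectory of $\tilde O\big(S^2AH^2(H+D)/\epsilon^2\big)$ steps gives accuracy $\epsilon$. When $H\ge D$, this is the amount of data in $\tilde O(S^2AH^2/\epsilon^2)$ episodes, which is the order of the lower bound that Jin et al. (2020) prove in the episodic setting.

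## 5 Conclusion

Rényi entropy over state-action pairs controls how fast a policy travels as well as where it spends its time. In the worst case, the order $\alpha$ costs a factor $D^{\alpha/(1-\alpha)}$ relative to the best stationary policy, and Shannon entropy costs an exponential factor. Like the theorem of Zhang et al., these results are tabular and assume that an exact or approximate maximizer is available. They do not count the samples needed to learn it.

## A The examples in Section 3

**The path.** The states are $1,\dots,S$, so $D=S-1$. One action moves left and one moves right. All other actions, and blocked moves, stay in place. The uniform distribution lies in $\mathcal X$, so it equals $d_\alpha$ for every $\alpha$.

Apply Lemma B.2 below. Its function $f$ is linear between $u$ and $v$ and constant on either side, which gives

$$C^{\pi_\alpha}(u,v)=n|u-v|=\tfrac n2\,C^*(u,v).$$

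This is the equality case of Theorem 3.2. By symmetry, crossing the path takes $n(S-1)/2$ expected steps.

Now take any irreducible stationary policy, and let $q_j$ be its stationary flow from $j$ to $j+1$. The flow back is also $q_j$, so $2\sum_jq_j\le1$. Lemma B.2 gives $C^\pi(j,j+1)=1/q_j$. Hence some $j$ has

$$C^\pi(j,j+1)\ge2(S-1)=(S-1)\,C^*(j,j+1).$$

A reducible policy has an infinite commute time. This proves the lower bound in Theorem 4.1(a).

**State entropy.** Take the path $1,2,3,4$ with actions left and right, where both actions move inward at the ends. Then $d(1)=q_1$ and $d(2)=q_1+q_2$. The uniform state distribution is feasible, and it forces $q_2=0$. So a maximizer of state entropy over $\mathcal X$ never crosses the middle edge.

## B Proofs of Theorems 3.1 and 3.2

The main step is Lemma B.3. It bounds a commute time of $\pi$ by the cost of a round trip made by any other strategy, where using pair $i$ costs $1/d_i$. We first deduce the theorems and then prove the lemmas.

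*Proof of Theorem 3.1.* Take optimal trips from $u$ to $v$ and back, with expected costs $Y$ and $Y'$. Together they form a closed trip of expected length $C^*(u,v)$. Lemma B.1 gives $Y+Y'\le KC^*(u,v)$, and Lemma B.3 gives (a).

By (a), all commute times are at most $KD$. By the second claim of Lemma B.1, $1/d_i\le K(D+1)$ for every $i$. Lemma B.4 now gives (b) and (c). ∎

*Proof of Theorem 3.2.* Suppose a positive $d\in\mathcal X$ satisfies

$$
Z:=\max_{x\in\mathcal X}\langle x,d^{\alpha-1}\rangle\le c\,\langle d,d^{\alpha-1}\rangle .
$$

For $d_\alpha$ this holds with $c=1$ by first-order optimality, as in Appendix C of Zhang et al. Concavity gives $\sum_i d_i^\alpha\le n^{1-\alpha}$, so $Z\le cn^{1-\alpha}$.

By Lemma B.1, $d_i^{\alpha-1}\le(D+1)Z$ for every $i$. Since $\alpha\kappa=\kappa-1$, it follows that $d_i^{-\alpha}\le((D+1)Z)^{\kappa-1}$. Therefore

$$
K\le Z\max_i d_i^{-\alpha}\le Z^\kappa(D+1)^{\kappa-1}\le c^\kappa n(D+1)^{\kappa-1}.
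$$

The remaining claims follow from Theorem 3.1 and Appendix A. ∎

A *trip* is a run of an arbitrary strategy up to a stopping time of finite mean. Let $y_i$ be the expected number of times it uses pair $i$. By conditioning on the past at each step, it makes the transition $(i,s')$ an expected $y_iP_i(s')$ times.

**Lemma B.1 (Closed trips).** *If a trip of expected length $\ell>0$ ends where it starts, then $y/\ell\in\mathcal X$. In particular, for every $i$, some $x\in\mathcal X$ has $x_i\ge1/(D+1)$.*

*Proof.* A closed trip leaves each state as often as it enters it. Taking expectations gives the constraints of $\mathcal X$. For the second claim, start at $s_i$, use $i$, and return optimally to $s_i$. ∎

The next identity is standard and does not need reversibility (see Doyle and Steiner 2011).

**Lemma B.2.** *Let $\pi$ be irreducible with distribution $d$. Let $f(s)$ be the probability under $\pi$ of hitting $v$ before $u$ from $s$, with $f(u)=0$ and $f(v)=1$. Then $\mathcal E_d(f)=1/C^\pi(u,v)$.*

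*Proof.* Let $P^\pi$ be the state transition matrix. Stationarity gives

$$\mathcal E_d(f)=\sum_s d(s)f(s)\big(f(s)-P^\pi f(s)\big).$$

The function $f$ vanishes at $u$ and is harmonic outside $\{u,v\}$, so only $s=v$ contributes. Its term is $d(v)q$, where $q$ is the probability that an excursion from $v$ visits $u$.

A commute from $v$ consists of excursions up to and including the first one that visits $u$. Their number has mean $1/q$, and an excursion has mean length $1/d(v)$. Wald's identity finishes the proof. ∎

**Lemma B.3 (Comparison with any round trip).** *Let $\pi$ have a positive distribution $d$. Take any trips from $u$ to $v$ and from $v$ to $u$, with expected counts $y$ and $y'$. Put $Y=\sum_i y_i/d_i$ and $Y'=\sum_i y'_i/d_i$. Then*

$$C^\pi(u,v)\le\frac{2YY'}{Y+Y'}\le\frac{Y+Y'}2 .$$

*Proof.* We adapt the random path method for electrical networks (Lyons and Peres 2016). For a transition $e=(i,s')$ with $P_i(s')>0$, put $c_e=d_iP_i(s')$ and $\nabla_e=f(s')-f(s_i)$, where $f$ is as in Lemma B.2.

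Erase the loops of the first trip. What remains is a self-avoiding path from $u$ to $v$ made of transitions that the trip used. Let $\theta_e$ be the probability that $e$ lies on this path. Then

$$
\theta_{(i,s')}\le y_iP_i(s'),\qquad \sum_{s'}\theta_{(i,s')}\le1,\qquad \sum_e\theta_e\nabla_e=1 .
$$

The first bound holds because the trip must have used $e$. The second holds because the path leaves $s_i$ at most once. The equality is a telescoping sum.

Applying the first bound to one factor of $\theta_e^2$ and the second bound to the other gives

$$
\sum_e\frac{\theta_e^2}{c_e}\le\sum_i\frac{y_i}{d_i}\sum_{s'}\theta_{(i,s')}\le Y .
$$

By Cauchy–Schwarz,

$$
1\le\Big(\sum_{e:\nabla_e>0}\theta_e\nabla_e\Big)^2\le Y\sum_{e:\nabla_e>0}c_e\nabla_e^2 .
$$

The same argument for the return trip gives $1\le Y'\sum_{e:\nabla_e<0}c_e\nabla_e^2$. The two sums range over disjoint sets of transitions, so

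$$
\frac2{C^\pi(u,v)}=\sum_ec_e\nabla_e^2\ge\frac1Y+\frac1{Y'}.\qquad∎
$$

**Lemma B.4.** *Let $\pi$ have a positive distribution $d$. Parts (b) and (c) of Theorem 3.1 hold for any*

$$\tau\ge\max_{u\ne v}C^\pi(u,v)+\max_i 1/d_i.$$

*Proof.* Fix $i$, and let $X$ count the steps up to and including the first use of $i$. The gap between successive uses of $i$ has mean $1/d_i$. Such a gap consists of reaching $s_i$ and then waiting for $i$, so $\mathbb E_{s_i}X\le1/d_i$. Hence $\mathbb E_uX\le\tau$ for every $u$.

For (b), we use the argument of Matthews (1988). Order the pairs uniformly at random, independently of the trajectory. The $j$-th pair is the last of the first $j$ to be used with probability $1/j$. In that case the extra wait has mean at most $\tau$. Summing over $j$ gives $t_{\rm cov}\le\tau(1+\ln n)$.

For (c), we use Kac's moment bound. From $X^j\le j\sum_{t=0}^{X-1}(X-t)^{j-1}$, the Markov property and induction give $\mathbb EX^j\le j!\,\tau^{j-1}\mathbb EX$ for any initial law. Thus

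$$\mathbb E\,e^{X/(2\tau)}\le1+\mathbb EX/\tau .$$

Let $X_0$ be the wait for the first use of $i$, and let $X_1,X_2,\dots$ be the later gaps. These variables are independent. With $M=\lfloor Td_i/4\rfloor$,

$$
\Pr(X_0+\dots+X_M>T)\le2\exp\Big(\frac M{d_i\tau}-\frac T{2\tau}\Big)\le2e^{-T/(4\tau)} .
$$

Outside this event, $i$ is used at least $M+1\ge Td_i/4$ times. A union bound over $i$ finishes the proof. ∎

## C Proof of Theorem 3.3

**The environment.** We widen the chain in Figure 1 of Zhang et al., in which one action advances and the other resets. Put $w=2^k$ and $m=3L+k\le4L$. Each state has two moves, and each move is copied $A/2$ times. The states lie in $m$ layers, in the following order.

1. A *corridor* has $L$ layers with one state each. Both moves advance.
2. A *binary tree* has $k$ layers with $1,2,\dots,w/2$ states. The two moves advance to the two children. The children of the last layer are the first states of $w$ parallel lanes.
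3. In the *first stretch* of the lanes, of $L$ layers, one move advances and the other *resets* to layer 1.
4. In the *second stretch*, of $L$ layers, both moves advance. Advancing from layer $m$ leads to layer 1.

Then $S=L+w-1+2Lw\le3Lw$ and $3L\le D\le2m\le8L$. There are $N=LwA/2\ge n/6$ reset pairs. The harmonic number $h_N=\sum_{j\le N}1/j$ satisfies $h_N\ge\ln(N+1)\ge\frac13\ln n$.

Start at layer 1 and call each excursion from it a *lap*. Under a stationary policy the laps are i.i.d. Each has length at most $m$, begins with $L$ corridor steps, and contains at most one reset pair. Let $q_i$ be the probability that a lap contains the reset pair $i$.

*Proof of (a).* We may assume that every $q_i$ is positive. Embed the laps in a Poisson process of rate one. The expected number of laps needed to see all reset pairs is then $\mathbb E\max_i\xi_i/q_i$, where the $\xi_i$ are independent standard exponentials. This function of $q$ is convex, symmetric and decreasing, and $\sum_iq_i\le1$. It is therefore at least $Nh_N$. Hence

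$$t_{\rm cov}\ge LNh_N\ge nD\ln n/144.\qquad∎$$

*Proof of (b) and (c).* Let $d=d_\alpha$, and let $b$ be the largest mass of a reset pair. By the renewal theorem, $q_i$ equals $d_i$ times the mean lap length, so $q_i\le4Lb$. While $j$ reset pairs are missing, a lap finds one of them with probability at most $4Lbj$. Therefore

$$
t_{\rm cov}(\pi_\alpha)\ge L\sum_{j=1}^N\frac1{4Lbj}=\frac{h_N}{4b}.\tag{1}
$$

It remains to show that $b$ is small.

By uniqueness and symmetry, all advancing pairs in layer $t$ have the same mass $a_t$. Their total mass is nonincreasing in $t$ and their number is nondecreasing, so $a_1\ge\dots\ge a_m$. Moreover, $a_t=a_1$ in the corridor and $a_t=a_m$ in the second stretch. Counting pairs gives

$$
a_m\le a_1/w,\qquad a_m\le1/(LwA)\le3/n.\tag{2}
$$

Let $g(z)=z^{\alpha-1}$ for $\alpha<1$, and let $g(z)=-\ln z$ for $\alpha=1$. The uniform distribution $x$ on any directed cycle lies in $\mathcal X$. Since $d$ is positive, $d+\varepsilon(x-d)$ is feasible for small $\varepsilon$ of either sign. Optimality therefore implies that the mean of $g(d_i)$ over every cycle equals $Z=\sum_id_ig(d_i)\ge0$.

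Write $g_t=g(a_t)$, which is nondecreasing in $t$. A full lap gives $mZ=\sum_tg_t$. Suppose a reset pair of mass $b$ lies in layer $t+1$. The cycle through it gives $g(b)+\sum_{j\le t}g_j=(t+1)Z$. Hence

$$
g(b)\ \ge\ tZ-\sum_{j\le t}g_j\ =\ \frac1m\sum_{j\le t<j'}(g_{j'}-g_j)\ \ge\ \frac L4\,(g_m-g_1).
$$

The last step keeps only the $L^2$ terms with $j$ in the corridor and $j'$ in the second stretch.

For $\alpha<1$, (2) gives $g_1\le2^{\alpha-1}g_m$, and so

$$
\frac1b\ge\frac n3\Big(\frac{L(1-2^{\alpha-1})}4\Big)^{\kappa}.
$$

For $\alpha=1$, (2) gives $g_m-g_1\ge\ln w$, and so $1/b\ge w^{L/4}$. Substituting into (1), with $L\ge D/8$ and $h_N\ge\max(1,\frac13\ln n)$, proves both claims. ∎

## D Proof of Theorem 4.1

*Proof of (a).* The uniformly random policy has a connected transition graph, so a maximizer $d$ has $\det\Lambda(d)>0$. The flow $d_iP_i(s')$ is thus a circulation whose support connects all states. Such a support is strongly connected, so $d$ defines an irreducible policy.

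First-order optimality, as in Kiefer and Wolfowitz (1960), gives

$$\operatorname{tr}\big(\Lambda(d)^{-1}\Lambda(x)\big)\le S-1\quad\text{for all }x\in\mathcal X.$$

Lemma D.1 gives the upper bound. The lower bound was proved in Appendix A. ∎

*Proof of (b).* Put $\lambda=\sqrt{2A}$. The maximizer $d$ is positive, and every $x\in\mathcal X$ satisfies

$$
\sum_i\frac{x_i}{d_i}+\lambda\operatorname{tr}\big(\Lambda(d)^{-1}\Lambda(x)\big)\le n+\lambda(S-1)\le W:=n(1+\lambda/A).
$$

Both terms on the left are nonnegative. Lemma B.1 gives $1/d_i\le W(D+1)$, and Lemma D.1 bounds every commute time by $2DW/\lambda$. So Lemma B.4 applies with

$$\tau=W(1+2/\lambda)(D+1)=\big(1+\sqrt{2/A}\big)^2n(D+1).$$

For the lower bound, take a corridor of $L$ states. The $A$ actions of its last state lead to $A$ different leaves, and every action at a leaf returns to the start. Then $D=L+1$ and $n=A(A+L)$. Each lap takes $D$ steps and contains exactly one of the $A^2$ leaf pairs. As in Appendix C, every stationary policy has $t_{\rm cov}\ge DA^2\ln(A^2)$. This is $(1-o(1))\,nD\ln n$ when $L\to\infty$ and $L=o(A)$. ∎

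**Lemma D.1.** *Let $\pi$ be irreducible with distribution $d$. If $\operatorname{tr}(\Lambda(d)^{-1}\Lambda(x))\le B$ for all $x\in\mathcal X$, then $C^\pi(u,v)\le B\,C^*(u,v)$ for all $u\ne v$.*

*Proof.* Let $\mathbf 1_s$ be the indicator of $s$ with the coordinate of the fixed state deleted. The effective resistance of the undirected network with energy $\mathcal E_d$ is

$$
R(s,s')=(\mathbf 1_s-\mathbf 1_{s'})^{\top}\Lambda(d)^{-1}(\mathbf 1_s-\mathbf 1_{s'})=\max_{f\text{ nonconstant}}\frac{(f(s)-f(s'))^2}{\mathcal E_d(f)} .
$$

Lemma B.2 gives $C^\pi(u,v)\le R(u,v)$. We use the classical fact that effective resistance in a finite connected network satisfies the triangle inequality (Lyons and Peres 2016, Chapter 2).

Let $(s_t)$ be an optimal round trip between $u$ and $v$. Let $x=y/C^*(u,v)$ be its distribution from Lemma B.1. Then

$$
B\ \ge\ \frac12\sum_{i,s'}x_iP_i(s')R(s_i,s')\ =\ \frac{\mathbb E\sum_tR(s_t,s_{t+1})}{2C^*(u,v)}\ \ge\ \frac{R(u,v)}{C^*(u,v)} .
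$$

The last step applies the triangle inequality to each half of the round trip. ∎

## E Proof of Theorem 4.2

We combine Theorem 3.1(c) with a standard total variance argument (compare Ménard et al. 2021). Put $\delta=4SK(H+D)\iota/T$, so that the claimed bound is $10H\sqrt\delta$. The claim is trivial unless $\delta\le1/100$. In that case $T\ge4\tau\ln(4n/p)$, so with probability at least $1-p/2$, every pair has $N_i\ge Td_i/4$ samples.

The successive outcomes of a pair are i.i.d. Chernoff's bound and the inequality $\mathrm{kl}(q',q)\ge(\sqrt{q'}-\sqrt q)^2$ show that an empirical frequency $\hat q$ from $N$ samples satisfies

$$\Pr\big((\sqrt{\hat q}-\sqrt q)^2>\iota/N\big)\le2e^{-\iota}.$$

Take a union bound over pairs, next states and $N\le T$. With probability at least $1-p$ in total, every pair satisfies

$$
\eta_i:=\sum_{s'}\Big(\sqrt{\hat P_i(s')}-\sqrt{P_i(s')}\Big)^2\le\frac{4S\iota}{Td_i}.
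$$

This event does not depend on the horizon, the reward or the initial state, and we assume it from now on.

Fix a deterministic $H$-step policy, and let $i_1,\dots,i_H$ be the pairs it uses under $P$. Appending an optimal return to the initial state gives a closed trip of expected length at most $H+D$. By Lemma B.1,

$$
\mathbb E\sum_h\frac1{d_{i_h}}\le K(H+D),\qquad\text{so}\qquad \mathbb E\sum_h\eta_{i_h}\le\delta .
$$

Let $\hat V_h\in[0,H]$ be the values of this policy under $\hat P$. By telescoping, its values under $P$ and $\hat P$ differ by at most

$$\Delta=\mathbb E\sum_h\big|(\hat P_{i_h}-P_{i_h})\hat V_{h+1}\big|.$$

Write $\hat P_i-P_i=2\sqrt{P_i}\,z+z^2$ with $z=\sqrt{\hat P_i}-\sqrt{P_i}$. Applying this to $V-P_iV$ shows that every $V$ with values in $[0,H]$ satisfies

$$
|(\hat P_i-P_i)V|\le2\sqrt{\eta_i\operatorname{Var}_{P_i}(V)}+H\eta_i .
$$

Since $\hat V_{H+1}=0$, the Bellman equation for $\hat V$ gives

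$$
\mathbb E\sum_h\operatorname{Var}_{P_{i_h}}(\hat V_{h+1})\le\mathbb E\sum_h\Big(\hat V_h(s_h)^2-(P_{i_h}\hat V_{h+1})^2\Big)\le2H(H+\Delta).
$$

By Cauchy–Schwarz,

$$\Delta\le2\sqrt{2H(H+\Delta)\delta}+H\delta.$$

If $\Delta>H$, the right side is at most $(4\sqrt\delta+\delta)\Delta<\Delta$, a contradiction. So $\Delta\le H$, and the same inequality gives $\Delta\le5H\sqrt\delta$.

Applying this to a true optimal policy and to the returned policy bounds the suboptimality by $10H\sqrt\delta$. ∎
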